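\documentclass[preprint]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\def\foorp{{\hfill$\square$}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\Ex#1{{{\mathbb E}\left\{#1\right\}}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\cW{{\mathcal W}}
\def\Proof{\noindent\underline{\it Proof:}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Two-sided error estimates for the time-scale analysis of warped stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The wavelet transform of a time warped stationary signal is commonly approximated by a translated copy of the transform of the original signal. The available error estimates are upper bounds, which require a twice differentiable warping and a moment condition on the spectrum.

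In this paper the energy of the error, summed over a fine enough grid of scales and integrated over time, is determined up to constant factors for each bi-Lipschitz warping. For a smooth, well localized analytic wavelet, and a real or analytic signal with no spectral line at frequency zero, it is equivalent to the squared $L^2$ modulus of continuity of the derivative of the warping, integrated against the spectrum. The result covers white noise, extends to amplitude modulations bounded above and below, and has a version that is local in time. For real signals without amplitude modulation, it is also shown that no other time dependent gain and translation, with dilation factors in the same range, can reduce the error energy by more than a constant factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{se:intro}
Many non-stationary sounds, such as that of an engine running at variable speed, can be described as a stationary random signal read with a non-uniform clock $t\to\gamma(t)$. Over a short time the clock is nearly affine, and an affine change of time acts on the wavelet transform by a translation in time and logarithmic scale. Clerc and Mallat~\cite{CM} used this fact to estimate deformations from a single realization. Omer and Torr\'esani~\cite{OT} based an approximate maximum likelihood method on it. Their Theorem~2 bounds the mean square error made when $\gamma$ is replaced by its tangent. Meynard and Torr\'esani~\cite{MT} extended the bound to simultaneous amplitude modulation, and this {\it tangent approximation} remains the basis of more recent methods~\cite{MT2,PM}.

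These theorems leave the actual size of the error undetermined. They involve $\|\gamma''\|_\infty$, and so say nothing about a clock whose speed jumps. They need a finite spectral moment, which excludes white noise. Their right hand sides grow with the scale and cannot be summed over the whole scale axis. Finally, being upper bounds, they do not tell which regularity is necessary, or whether some other translation would be much more accurate than the tangent one. Related estimates are known for deterministic signals. Error bounds and expansions for smoothly modulated oscillations are given in~\cite{DLW,LO}, and the stability of wavelet scattering under deformations is studied in~\cite{Mallat} and, at low regularity, in~\cite{NT}.

We show here that the energy of the error is governed by one quantity. A spectral component of frequency $\nu>0$ contributes, up to constants, the square of the $L^2$ modulus of continuity of $\gamma'$ at distance $1/\nu$. This holds from above and from below for each individual warping. We only assume that $\gamma'$ stays between two positive constants: it need not be continuous or close to a constant. For real signals and pure time warping, we then prove that the same lower bound applies to all time dependent gains and translations whose dilation factors stay between those constants. Among the consequences, the error energy for warped white noise is finite exactly when $\gamma$ belongs to the Weil--Petersson class.

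The two-sided results concern the error summed over a fine grid of scales and integrated over time, possibly against a window. They use an analytic wavelet with some smoothness, while the bounds of~\cite{OT,MT} use only its decay. All analytic Schwartz wavelets are allowed, and so are the wavelets compared in the simulations of~\cite{OT}. For such wavelets we also remove the spectral moment from the bound on individual coefficients.

Section~\ref{se:NotBack} fixes the setting. The main results are stated in Section~\ref{se:warp}, applied in Section~\ref{se:ex} and proved in Section~\ref{se:proofs}. Section~\ref{se:concl} lists what remains open.

The model and the reduction to pure tones come from~\cite{CM,OT,MT}. The lower bounds use Wiener's theorem on the span of translates~\cite{Wiener}. They are in the spirit of Shapiro's Tauberian approach to inverse theorems~\cite{Shapiro} and of the strong converse inequalities of approximation theory~\cite{DI}, although the error here depends non-linearly on the function whose regularity is measured. The main contributions are Theorems~\ref{th:main} and~\ref{th:opt}.

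\section{Notations and background}
\label{se:NotBack}
We use angular frequencies, so that $\hat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$. We write $\delta_hx=x(\cdot+h)-x$, and $H^4$ is the usual Sobolev space on $\RR$. An interval $I=[c_0,C_0]$ with $0<c_0\le1\le C_0$ and a wavelet $\psi$ are fixed. The letter $K$ denotes positive constants that depend only on $I$ and $\psi$, and may change from line to line. The symbol $\asymp$ means equivalence up to such constants, infinite values being allowed.

\subsection{Random signal models}
Let $X(t)=\int e^{i\nu t}dZ(\nu)$ be a zero-mean, wide sense stationary, possibly generalized process with spectral measure $\mu$. We assume that $\mu$ is the sum of a finite measure and a measure with bounded density. Then for $\varphi\in L^1\cap L^2$,
$$
\langle X,\varphi\rangle=\int\overline{\hat\varphi(\nu)}\,dZ(\nu)\ ,\qquad
\Ex{|\langle X,\varphi\rangle|^2}=\int|\hat\varphi|^2d\mu<\infty\ .
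$$
Spectral lines and white noise are allowed, and $X$ need not be Gaussian. The measure $\mu$ is even when $X$ is real, and is carried by $[0,\infty)$ when $X$ is an analytic signal. If $\mu$ is finite we write $\sigma_X^2=\mu(\RR)$.

\subsection{Multipliers and wavelet transform}
Every $f\in H^4$ can be written $f(\xi)=\int k_f(h)e^{ih\xi}dh$, and by the Cauchy--Schwarz inequality
\begin{equation}
\label{fo:kernel}
\int(1+|h|)^3|k_f(h)|\,dh\le K\|f\|_{H^4}\ .
\end{equation}
For $x$ bounded or square integrable we set
$$
f(D)x(u)=\int k_f(h)\,x(u+h)\,dh\ ,\qquad \kappa(f)=\int|h|\,|k_f(h)|\,dh\ .
$$
Thus $f(D)$ is the Fourier multiplier with symbol $f$, and $(fg)(D)=f(D)g(D)$.

Put $\Psi=\overline{\hat\psi}$ and $\Psi_s(\xi)=\Psi(s\xi)$. Throughout the paper we assume that $\Psi$ is not identically zero, vanishes on $(-\infty,0]$, is of class $C^3$ with Lipschitz third derivative, and satisfies
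\begin{equation}
\label{fo:W}
|\Psi^{(j)}(\xi)|\le K(1+|\xi|)^{-5}\ ,\qquad 0\le j\le4\ .
\end{equation}
Examples are the analytic Schwartz wavelets, and the analytic derivatives of Gaussian $\Psi(\xi)=\xi_+^ke^{-\xi^2}$ of degree $k\ge4$. The wavelet transform at scale $s>0$ and time $u$ is
$$
\cW_x(s,u)=s^{-1/2}\int x(t)\,\overline\psi\Big(\frac{t-u}s\Big)dt=\sqrt s\ \Psi_s(D)x(u)\ .
$$
As in~\cite{OT}, scales are sampled as $s=q^m$, with $m\in\ZZ$ and $q>1$. Time is kept continuous.

\subsection{Time windows}
Let $T\in(0,\infty]$. A {\it window of width $T$} is a function $v:\RR\to(0,\infty)$ such that
\begin{equation}
\label{fo:window}
v(u+h)\le(1+|h|/T)\,v(u)\qquad\hbox{for all }u,h\in\RR\ .
\end{equation}
We write $\|x\|_v=\|vx\|_2$. The main examples are $v=1$ with $T=\infty$, and $v(u)=(1+|u-u_0|/T)^{-1}$, which localizes near $u_0$.

\section{Time warping and the tangent approximation}
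\label{se:warp}
A pair $(\gamma,a)$ is called {\it controlled} if $a$ is a Borel function with values in $I$, and $\gamma$ is a primitive of a Borel function $\gamma'$ with values in $I$. The warping operator $D_\gamma x=\sqrt{\gamma'}\,(x\circ\gamma)$ is then unitary on $L^2$. We define $\langle aD_\gamma X,\varphi\rangle=\langle X,D_\gamma^{-1}(a\varphi)\rangle$ for $\varphi\in L^1\cap L^2$.

\subsection{Model and estimates}
The observation is $Y=aD_\gamma X+N$, where $(\gamma,a)$ is controlled and $N$ is a white noise. The model of~\cite{OT} is the case $a=1$. The remainder $\epsilon$ of the tangent approximation is defined by
\begin{equation}
\label{fo:eps}
\cW_Y(s,u)=a(u)\,\cW_X\big(s\gamma'(u),\gamma(u)\big)+\cW_N(s,u)+\epsilon(s,u)\ ,
\end{equation}
and does not depend on $N$. For $\gamma\in C^2$, $a\in C^1$ and $|\psi(t)|\le(1+|t|^\alpha)^{-1}$ with $\alpha>2$, the estimate of~\cite[Theorem~2]{OT}, in the form given in~\cite[Theorem~1]{MT}, reads
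\begin{equation}
\label{fo:old}
\Ex{|\epsilon(s,u)|^2}\le s^3\Big(K_1\|\gamma''\|_\infty+K_2\,s^{\frac{\alpha-4}{\alpha+2}}\|\gamma''\|_\infty^\rho+K_3\|a'\|_\infty\Big)^2\ .
\end{equation}
Here $\rho=(\alpha-1)/(\alpha+2)$, the constants $K_1,K_3$ are proportional to $\sigma_X$, and $K_2^2$ is proportional to the moment $\int|\nu|^{2\rho}d\mu$, which is assumed finite.

We first note that for our wavelets the middle term can be removed.

\begin{proposition}
\label{pr:point}
Assume that $\mu$ is finite, and that $\gamma'$ and $a$ are H\"older continuous with exponent $\theta\in(0,1]$ and constant $L$. Then for all $s>0$ and $u\in\RR$,
$$
\Ex{|\epsilon(s,u)|^2}\le K\sigma_X^2L^2s^{1+2\theta}\ .
$$
\end{proposition}
\Proof See Section~\ref{prf:point}.\foorp

\medskip
This bound still ignores where the spectrum lies and where the warping is irregular. To describe the true size of the remainder, fix a window $v$ of width $T$ and define the {\it error energy}
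\begin{equation}
\label{fo:energy}
\cE=\ln q\sum_{m:\ q^m\le T}q^{-m}\int\Ex{|\epsilon(q^m,u)|^2}v(u)^2\,du\ .
\end{equation}
This discretizes the measure $du\,ds/s^2$, for which the wavelet transform is a multiple of an isometry on analytic signals. Define also, for $r\in(0,\infty]$, the modulus of continuity
\begin{equation}
\label{fo:modulus}
\omega_v(r)=\sup_{|h|\le r}\big(\|\delta_h\gamma'\|_v+\|\delta_ha\|_v\big)\in[0,\infty]\ .
\end{equation}

\begin{theorem}
\label{th:main}
There are constants $K$, $M$ and $q_0>1$, depending only on $\psi$ and $I$, with the following property. Let $1<q\le q_0$, let $v$ be a window of width $T\in(0,\infty]$, and let $(\gamma,a)$ be any controlled pair. Then
\begin{equation}
\label{fo:main}
\frac1K\int_{\nu>M/T}\omega_v\Big(\frac1\nu\Big)^2d\mu(\nu)\ \le\ \cE\ \le\ K\int_\RR\omega_v\Big(\min\Big(T,\frac1{|\nu|}\Big)\Big)^2d\mu(\nu)\ .
\end{equation}
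In particular, if $\mu$ is even or carried by $[0,\infty)$, and has no mass in $[-M/T,M/T]$, then
\begin{equation}
\label{fo:equiv}
\cE\asymp\int\omega_v(1/|\nu|)^2\,d\mu(\nu)\ .
\end{equation}
\end{theorem}
\Proof See Section~\ref{prf:main}.\foorp

\medskip
For $T=\infty$ the condition on low frequencies only says that $\mu(\{0\})=0$. For finite $T$ it says that the window contains enough periods of every component of the signal.

\begin{remark}\rm
The upper bound improves on~\eqref{fo:old} for smooth deformations too. If $L=\|\gamma''\|_\infty+\|a'\|_\infty$ is finite and $v\in L^2$, then $\omega_v(r)\le Lr\|v\|_2$, so that
$$
\cE\le KL^2\|v\|_2^2\int\min(T^2,\nu^{-2})\,d\mu(\nu)\ .
$$
Summing~\eqref{fo:old}, even without its middle term, gives $T^2\sigma_X^2$ in place of the integral. For a spectrum located in $|\nu|\ge\nu_0\ge1/T$, the gain is at least of order $(T\nu_0)^2$.
\end{remark}

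\subsection{Optimality among translations}
When $\gamma'$ is irregular, one might expect a local average of $\gamma'$ to give a much better translation than the point value $\gamma'(u)$. Consider therefore arbitrary deterministic Borel functions $A:\RR\to\CC$, $\lambda:\RR\to I$ and $\tau:\RR\to\RR$. They may be chosen with full knowledge of $\gamma$ and $\mu$. Let $\cE(A,\lambda,\tau)$ be the energy~\eqref{fo:energy} with $\epsilon(s,u)$ replaced by
$$
\cW_{aD_\gamma X}(s,u)-A(u)\,\cW_X\big(s\lambda(u),\tau(u)\big)\ .
$$

\begin{theorem}
\label{th:opt}
The constants in Theorem~\ref{th:main} can be chosen so that the following also holds. If $a=1$ and $\mu$ is even, then for all $A,\lambda,\tau$ as above,
$$
\cE(A,\lambda,\tau)\ge\frac1K\int_{|\nu|>M/T}\omega_v(1/|\nu|)^2\,d\mu(\nu)\ .
$$
If moreover $\mu$ has no mass in $[-M/T,M/T]$, then $\displaystyle\cE\asymp\inf_{A,\lambda,\tau}\cE(A,\lambda,\tau)$.
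\end{theorem}
\Proof See Section~\ref{prf:opt}.\foorp

\begin{remark}\rm
The assumption $a=1$ cannot be dropped. One can write $e^{it}+\frac1{10}=a\sqrt{\gamma'}e^{i\gamma}$ with a pair that is controlled for $I=[1/2,2]$, and $\gamma'$ is not constant. If $\mu$ consists of two equal lines at $\pm1$, then $\cW_{aD_\gamma X}=\cW_X$, because $\Psi(0)=0$. The identity translation has zero error, while $\omega_v(1)>0$.
\end{remark}

\section{Examples and consequences}
\label{se:ex}
In this section $1<q\le q_0$.

\subsection{Irregular warpings}
Take $v=1$, $T=\infty$ and $a=1$, and let $\gamma'$ be a step function with a single jump of height $J$. Then $\omega_v(r)=|J|\sqrt r$. For a real or analytic signal with $\mu(\{0\})=0$ we obtain $\cE\asymp J^2\int|\nu|^{-1}d\mu$. For power law spectra the error energy is equivalent to a squared Sobolev seminorm.

\begin{corollary}
Let $v=1$, $T=\infty$ and $d\mu=|\nu|^{2\theta-1}d\nu$ with $0<\theta\le1/2$. For every controlled pair,
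$$
\cE\asymp\iint\frac{|\gamma'(t)-\gamma'(u)|^2+|a(t)-a(u)|^2}{|t-u|^{1+2\theta}}\,dt\,du\ .
$$
\end{corollary}
\Proof By~\eqref{fo:equiv}, $\cE\asymp\int_0^\infty\omega_v(r)^2r^{-1-2\theta}dr$. The function $\phi(h)=\|\delta_h\gamma'\|_2+\|\delta_ha\|_2$ is even and satisfies $\phi(h)\le\phi(h+t)+\phi(t)$. Averaging over $t\in[0,r]$ gives $\phi(r)^2\le\omega_v(r)^2\le\frac4r\int_0^{2r}\phi^2$. By Tonelli's theorem $\cE\asymp\int_0^\infty\phi(h)^2h^{-1-2\theta}dh$, which is the claim.\foorp

\medskip
For white noise and $a=1$, the energy is thus finite if and only if $\log\gamma'$ has finite $H^{1/2}$ seminorm. By the work of Shen, Tang and Wu~\cite{Shen,ST,STW}, an increasing homeomorphism of the line is in the Weil--Petersson class exactly when it is locally absolutely continuous and has this property.

Theorem~\ref{th:main} also yields a converse for bounds on individual coefficients.

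\begin{corollary}
Let $(\gamma,a)$ be controlled. Suppose that $\mu((R,2R])\ge cR^{-2H}$ for all large $R$, with $c>0$ and $H\ge-1/2$. If $\sup_u\Ex{|\epsilon(s,u)|^2}=O(s^{3+2H})$ as $s\to0$, then $\gamma'$ and $a$ agree almost everywhere with Lipschitz functions.
\end{corollary}
\Proof Take $v(u)=(1+|u-u_0|/T)^{-1}$ with $T$ small. Then $\cE=O(T^{3+2H})$, uniformly in $u_0$. Keeping the frequencies $M/T<\nu\le2M/T$ in~\eqref{fo:main} gives $\omega_v(r)^2=O(T^3)$ for $r=T/(2M)$. Any bounded interval $J$ is covered by at most $1+|J|/T$ intervals $|u-u_0|\le T$, on each of which the corresponding window is at least $1/2$. Hence $\int_J|\delta_r\gamma'/r|^2=O(|J|+T)$, uniformly in $J$. Letting $T\to0$ shows that $\gamma''\in L^2_{loc}$ and $\int_J|\gamma''|^2=O(|J|)$. So $\gamma''$ is bounded, and the same argument applies to $a$.\foorp

\subsection{Smooth warpings and the choice of the wavelet}
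Put $b=a\sqrt{\gamma'}$, and let $y_\nu=b\,e^{i\nu\gamma}$ be the deformed pure tone of frequency $\nu$. Set
\begin{equation}
\label{fo:enu}
e_\nu(s,u)=\Psi_s(D)y_\nu(u)-\Psi_s(\nu\gamma'(u))\,y_\nu(u)\ .
\end{equation}
The spectral representation gives $\epsilon(s,u)=\sqrt s\int e_\nu(s,u)\,dZ(\nu)$, and therefore
\begin{equation}
\label{fo:spectral}
\Ex{|\epsilon(s,u)|^2}=s\int|e_\nu(s,u)|^2d\mu(\nu)\ .
\end{equation}
With continuous scales and a smooth warping, the contribution of a high frequency has an explicit leading constant.

\begin{proposition}
\label{pr:const}
Let $a=1$, and let $\gamma'$ be locally absolutely continuous with $\gamma''\in L^2$. Then
$$
\lim_{\nu\to+\infty}\nu^2\int_0^\infty\|e_\nu(s,\cdot)\|_2^2\,\frac{ds}s
=\frac14\int_0^\infty\big|(\xi\partial_\xi)^2\Psi\big|^2\frac{d\xi}\xi\ \int\frac{\gamma''(u)^2}{\gamma'(u)^3}\,du\ .
$$
\end{proposition}
\Proof See Section~\ref{prf:const}.\foorp

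\begin{remark}\rm
For $\Psi=\xi_+^ke^{-\xi^2}$ one has $(\xi\partial_\xi)^2\Psi=((k-x)^2-2x)\Psi$ with $x=2\xi^2$. Under the normalized measure $|\Psi|^2d\xi/\xi$, the variable $x$ has the Gamma law of shape $k$, and its moments give
$$
\int_0^\infty|(\xi\partial_\xi)^2\Psi|^2\frac{d\xi}\xi=(3k^2+2k)\int_0^\infty|\Psi|^2\frac{d\xi}\xi\ .
$$
Wavelets of high degree gave the best estimates in the simulations of~\cite{OT}, and this was tentatively related there to the error bound. In the present regime the normalized error energy increases with the degree, so it does not account for that advantage.
\end{remark}

\section{Proofs of the main results}
\label{se:proofs}
We write
$$
r_h(u)=\gamma(u+h)-\gamma(u)-h\gamma'(u)=\int_0^h\delta_t\gamma'(u)\,dt\ .
$$

\subsection{Proof of Proposition~\ref{pr:point}}
\label{prf:point}
Fix $s$ and $u$. Put $\beta=a/\sqrt{\gamma'}$, $\lambda=\gamma'(u)$ and $g(h)=(\gamma(u+sh)-\gamma(u))/s$. Since $b=\beta\gamma'$,
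\begin{align*}
e^{-i\nu\gamma(u)}e_\nu(s,u)={}&\int\big(\beta(u+sh)-\beta(u)\big)g'(h)e^{is\nu g(h)}\,\overline\psi(h)\,dh\\
&+\beta(u)\int\big(g'(h)e^{is\nu g(h)}-\lambda e^{is\nu\lambda h}\big)\overline\psi(h)\,dh\ .
\end{align*}
The first integral is at most $KLs^\theta$ in modulus. In the second, the bracket is the derivative of $\int_{\lambda h}^{g(h)}e^{is\nu x}dx$. The modulus of this primitive is at most $|r_{sh}(u)|/s\le\min(C_0|h|,Ls^\theta|h|^{1+\theta})$. We integrate by parts. The boundary terms vanish because $\Psi'\in L^1$ implies $h\psi(h)\to0$. Also $(1+|h|)^3\psi'\in L^1$, by~\eqref{fo:kernel} applied to $\xi\Psi$. Thus $|e_\nu(s,u)|\le KLs^\theta$ for every $\nu$, and~\eqref{fo:spectral} gives the result.\foorp

\subsection{Reduction to a single frequency}
By~\eqref{fo:spectral} and Tonelli's theorem,
\begin{equation}
\label{fo:tonelli}
\cE=\int\Big(\ln q\sum_{q^m\le T}\|e_\nu(q^m,\cdot)\|_v^2\Big)d\mu(\nu)\ ,
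\end{equation}
so it is enough to estimate the integrand for fixed $\nu$.

We may change the unit of time. For $\ell>0$, replace $\gamma,a,v$ by $\gamma(\ell\,\cdot)/\ell$, $a(\ell\,\cdot)$, $\sqrt\ell\,v(\ell\,\cdot)$, and replace $\nu,T,s$ by $\ell\nu,T/\ell,s/\ell$. The pair remains controlled, the integrand in~\eqref{fo:tonelli} is unchanged, and the old value of $\omega_v(\ell)$ is the new value of $\omega_v(1)$. The scales now run over some grid $\Lambda=\{s_0q^m:m\in\ZZ\}$, and all estimates below are uniform in $s_0$.

With $\ell=\min(T,1/|\nu|)$ we are reduced to $T\ge1$ and $|\nu|\le1$, where either $|\nu|=1$ or $T=1$. (The case $\nu=0$, $T=\infty$ only occurs in the upper bound, and follows from the case of finite $T$ by monotone convergence.) We assume $q\le2$ and write
$$
y=y_\nu\ ,\qquad\omega=\omega_v(1)\ ,\qquad
[x_s]_S=\Big(\ln q\sum_{s\in\Lambda,\ s\le S}\|x_s\|_v^2\Big)^{1/2}\ .
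$$
Summing two geometric series shows that for every such grid
\begin{equation}
\label{fo:geom}
\ln q\sum_{s\in\Lambda}\min(s,1/s)\le3\ .
\end{equation}

\begin{lemma}
\label{le:window}
Let $x$ be bounded with $\|x\|_v<\infty$, and let $f\in H^4$.
\begin{enumerate}
\item $\|x(\cdot+h)\|_v\le(1+|h|)\|x\|_v$.
\item $\|vf(D)x-f(D)(vx)\|_2\le T^{-1}\kappa(f)\|x\|_v$. Consequently
$$
\|f(D)x\|_v\le\big(\|f\|_\infty+T^{-1}\kappa(f)\big)\|x\|_v\ .
$$
\item For finite $S\le T$, the numbers $[\Psi_s(D)x]_S$ and $\big(\ln q\sum_{s\le S}\|\Psi_s(D)(vx)\|_2^2\big)^{1/2}$ differ by at most $K(S/T)\|x\|_v$. Moreover $[\Psi_s(D)x]_T\le K\|x\|_v$.
\end{enumerate}
\end{lemma}
\Proof The first claim follows from~\eqref{fo:window} and $T\ge1$. Using~\eqref{fo:window} in both directions gives $|v(u)-v(u+h)|\le T^{-1}|h|\,v(u+h)$. The difference in the second claim equals $\int k_f(h)(v(u)-v(u+h))x(u+h)dh$, so Minkowski's inequality applies. The first part of the third claim follows from the second claim, the identity $\kappa(\Psi_s)=s\kappa(\Psi)$ and~\eqref{fo:geom}. Finally, $|\Psi(\xi)|\le K\min(|\xi|,1/|\xi|)$, so $\ln q\sum_s|\Psi(s\xi)|^2\le K$ by~\eqref{fo:geom}. Plancherel's formula gives the last bound.\foorp

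\medskip
The next lemma compares $\omega$ with the failure of $y$ to behave like a pure tone under a time shift.

\begin{lemma}
\label{le:incr}
Let $R_h=y(\cdot+h)-e^{ih\nu\gamma'}y$. Then $\|R_h\|_v\le K(1+|h|)^3\omega$ for all $h$. If $\nu=1$, then conversely $\omega\le K\sup_{|h|\le1}\|R_h\|_v$.
\end{lemma}
\Proof Cutting a shift into $j$ equal steps and using Lemma~\ref{le:window}(1) gives
\begin{equation}
\label{fo:doubling}
\omega_v(jr)\le j(1+jr)\,\omega_v(r)\ .
\end{equation}
Hence $\omega_v(|h|)\le K(1+|h|)^2\omega$, and by Minkowski's inequality $\|r_h\|_v\le K(1+|h|)^3\omega$. A direct calculation gives
\begin{equation}
\label{fo:Rh}
|R_h|^2=|\delta_hb|^2+4\,b\,b(\cdot+h)\sin^2(\nu r_h/2)\ .
\end{equation}
Since $|\delta_hb|\le K(|\delta_h\gamma'|+|\delta_ha|)$, the first claim follows.

Now let $\nu=1$, $\varrho=\sup_{|h|\le1}\|R_h\|_v$ and $h_0=1/C_0$. For $|h|\le h_0$ we have $|r_h|\le1$, so~\eqref{fo:Rh} gives $\|\delta_hb\|_v+\|r_h\|_v\le K\varrho$. The identity
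$$
r_h(u)+r_{-h}(u+h)=h\,\delta_h\gamma'(u)
$$
then gives $\|\delta_h\gamma'\|_v\le K\varrho$ for $h_0/2\le|h|\le h_0$. Every shift with $|h|\le h_0/2$ is the sum of two such shifts, so the bound holds for all $|h|\le h_0$. As $a=b/\sqrt{\gamma'}$, we obtain $\omega_v(h_0)\le K\varrho$. We conclude with~\eqref{fo:doubling}.\foorp

\medskip
For $f\in H^4$ define
$$
\cR f=f(D)y-f(\nu\gamma')\,y=\int k_f(h)R_h\,dh\ ,
$$
so that $e_\nu(s,\cdot)=\cR\Psi_s$. Lemma~\ref{le:incr} and~\eqref{fo:kernel} give
\begin{equation}
\label{fo:symbol}
\|\cR f\|_v\le K\|f\|_{H^4}\,\omega\ .
\end{equation}
If $\varphi\in C_c^\infty(\RR)$ equals 1 on $\nu I$, then
\begin{equation}
\label{fo:split}
\cR f=\cR(\varphi f)+f(D)z\ ,\qquad\hbox{where}\quad z=y-\varphi(D)y=-\cR\varphi\ .
\end{equation}
We fix from now on a real function $\chi\in C_c^\infty(0,\infty)$ equal to 1 in a neighborhood of $I$.

\subsection{Proof of Theorem~\ref{th:main}}
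\label{prf:main}
\subsubsection{Upper bound}
We may assume $\omega<\infty$. If $|\nu|=1$, take $\varphi(\xi)=\chi(\nu\xi)$. Otherwise $T=1$, and we take for $\varphi$ a fixed cutoff equal to 1 on $[-C_0,C_0]$. In both cases~\eqref{fo:W} and $\Psi(0)=0$ give
\begin{equation}
\label{fo:cutoff}
\|\varphi\Psi_s\|_{H^4}\le K\min(s,1/s)\qquad\hbox{for }s\le T\ .
\end{equation}
For $\varphi=\chi$ this holds for all $s>0$. By~\eqref{fo:symbol} and~\eqref{fo:geom}, we have $[\cR(\varphi\Psi_s)]_T\le K\omega$ and $\|z\|_v\le K\omega$. Lemma~\ref{le:window}(3) gives $[\Psi_s(D)z]_T\le K\omega$. By~\eqref{fo:split}, $[\cR\Psi_s]_T\le K\omega$, which is the upper bound.

\subsubsection{Approximation of multipliers by dilated wavelets}
The error energy controls $\cR g$ when $g$ is a linear combination of the $\Psi_s$. Lemma~\ref{le:incr} calls instead for the multipliers $\chi_h(\xi)=\chi(\xi)e^{ih\xi}$. We approximate the latter by the former, and absorb the difference by means of~\eqref{fo:symbol} and~\eqref{fo:split}.

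Let $\cH$ be the Hilbert space of functions $f$ that vanish on $(-\infty,0]$ and have finite norm $\|f\|_\cH=\|f\circ\exp\|_{H^4}$. Then
\begin{equation}
\label{fo:embed}
\|f\|_\infty+\|\chi f\|_{H^4}\le K\|f\|_\cH\ .
\end{equation}
Consider the family
$$
\cF=\{\chi_h:|h|\le1\}\cup\{0,\ \xi\chi\}\cup\big\{\min(s,1/s)^{-1/2}\chi\Psi_s:s>0\big\}\ ,
$$
whose last two parts will be needed for Theorem~\ref{th:opt}. Its members are supported in the support of $\chi$, where the norms of $\cH$ and $H^4$ are equivalent. They depend continuously on $h$ and $s$, and by~\eqref{fo:cutoff} the last ones tend to 0 as $s\to0$ or $s\to\infty$. So $\cF$ is compact in both spaces.

\begin{lemma}
\label{le:dense}
For each $\eta\in(0,1)$ there are $B\ge1$ and $q_\eta>1$, depending only on $\eta,\psi,I$, with the following property. For every grid $\Lambda$ of ratio $q\le q_\eta$ and every $f\in\cF$, there is a finite sum $g=\ln q\sum_{s\in\Lambda,\,s\le B}c_s\Psi_s$ such that
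$$
\|f-g\|_\cH\le\eta\ ,\qquad\ln q\sum|c_s|^2\le B^2\ ,\qquad\|g\|_{H^4}\le B\ .
$$
\end{lemma}
\Proof Let $\Phi=\Psi\circ\exp$. By~\eqref{fo:W}, $\Phi$ and its first four derivatives are bounded by $Ke^{-|x|}$. Hence $\Phi\in H^4$, and $\hat\Phi$ is analytic in a strip around $\RR$. As $\Phi\ne0$, the zeros of $\hat\Phi$ are isolated. Suppose that $G\in H^4$ is orthogonal to all translates of $\Phi$. Then the integrable function $(1+\xi^2)^4\hat G\,\overline{\hat\Phi}$ has zero Fourier transform, and so $G=0$. This is Wiener's argument, and it shows that the $\Psi_s$ span a dense subspace of $\cH$.

The map $s\to\Psi_s$ is continuous from $(0,\infty)$ to $\cH$. Therefore the integrals $\int c(s)\Psi_s\,ds/s$, with $c$ continuous and compactly supported in $(0,\infty)$, are also dense. By compactness, finitely many functions $c$ suffice to approximate every $f\in\cF$ within $\eta/2$. For each of them, the Riemann sums $g=\ln q\sum_{s\in\Lambda}c(s)\Psi_s$ converge in $\cH$ to the integral as $q\to1$, uniformly in $s_0$. The scales used, the sums $\ln q\sum|c(s)|^2$ and the norms $\|g\|_{H^4}$ are bounded independently of the grid.\foorp

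\medskip
Let $\nu=1$ and $\omega<\infty$. From now on $z=y-\chi(D)y$, so that $\|z\|_v\le K\omega$. With $f$ and $g$ as in the lemma, $\kappa(f-g)\le KB$. We apply~\eqref{fo:split} to $f-g$, and estimate its two terms by~\eqref{fo:symbol} and Lemma~\ref{le:window}(2), using~\eqref{fo:embed}. This gives
\begin{equation}
\label{fo:absorb}
\|\cR(f-g)\|_v\le K\eta\,\omega\qquad\hbox{whenever }T\ge B/\eta\ ,
\end{equation}
where $K$ does not depend on $\eta$.

\subsubsection{Lower bound}
Let $\nu=1$ and $E=[\cR\Psi_s]_T$. Assume first that $\omega<\infty$, $q\le q_\eta$ and $T\ge B/\eta$. The Cauchy--Schwarz inequality gives $\|\cR g\|_v\le BE$. Together with~\eqref{fo:absorb}, this yields
$$
\|\cR f\|_v\le BE+K\eta\,\omega\qquad\hbox{for all }f\in\cF\ .
$$
Now $\cR\chi_h=(\chi(D)y)(\cdot+h)-e^{ih\gamma'}y$, so that
$$
R_h=\cR\chi_h-(\cR\chi_0)(\cdot+h)\ .
$$
Lemmas~\ref{le:window}(1) and~\ref{le:incr} give $\omega\le KBE+K\eta\,\omega$. Fix $\eta$ so that $K\eta\le1/2$, and put $M=B/\eta$ and $q_0=\min(2,q_\eta)$. Then $\omega\le KE$ for $T\ge M$.

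To remove the assumption $\omega<\infty$, let $T\ge M$ and put
$$
v_j(u)=\min\big(v(u),\ j(1+|u|/M)^{-1}\big)\ .
$$
These are windows of width $M$. They belong to $L^2$, so $\omega_{v_j}(1)<\infty$. The case already treated, applied with width $M$, gives $\omega_{v_j}(1)\le KE$, because reducing the window and the set of scales reduces $E$. Since $v_j$ increases to $v$, monotone convergence gives $\omega\le KE$.

Going back to the original unit of time and integrating in~\eqref{fo:tonelli} proves~\eqref{fo:main}, and~\eqref{fo:equiv} follows.\foorp

\subsection{Proof of Theorem~\ref{th:opt}}
\label{prf:opt}
Wavelets do not see constants, so the slowly varying part of $y$ must be controlled in another way. We use the fact that, when $a=1$, the modulus of $y$ determines the derivative of its phase.

\begin{lemma}
\label{le:rigid}
Let $y=\sqrt{\gamma'}e^{i\gamma}$, where $\gamma'$ has values in $I$. For all $p,n\in\CC$ and $\lambda\in I$,
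$$
|n|^2\le K\int_0^1|y(t)-pe^{i\lambda t}-n|^2dt\ .
$$
\end{lemma}
\Proof Put $y_0=pe^{i\lambda t}+n$ and $\varrho=\|y-y_0\|_{L^2(0,1)}$, and let $P=|p|^2$, $Q=|n|^2$, $w=p\overline n$. The functions $e^{ij\lambda t}$, $|j|\le2$, are linearly independent on $(0,1)$. On their span, the norms of $L^2(dt)$, $L^2(t(1-t)dt)$ and $C^1$ over $[0,1]$ are therefore equivalent to the norm of the coefficients. By compactness this is uniform in $\lambda\in I$. In particular $|n|\le K(1+\varrho)$, so we may assume that $\varrho$ is below any fixed small constant. Since $|y|\asymp1$, we then have $P+Q\asymp1$.

The function $U=e^{2i\gamma}$ is Lipschitz, with $U'=2iy^2$ and $\overline yU=y$. Hence $G=\overline{y_0}U-y_0$ is Lipschitz and $|G|\le2|y-y_0|$. Let $\Pi={\rm Im}(\overline{y_0}y_0')-|y_0|^4$. Differentiating $G$, we find that almost everywhere
$$
\overline{y_0}\,G'=-2i\Pi+\overline{y_0'}\,G+2i\,\overline{y_0}^{\,2}(y^2-y_0^2)\ .
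$$
The last two terms are bounded by $K|y-y_0|$. Multiply by $t(1-t)\Pi$, integrate over $(0,1)$, and integrate the left hand side by parts. The result is
$$
\int_0^1t(1-t)\,\Pi^2\,dt\le K\varrho\,\|\Pi\|_{C^1[0,1]}\ .
$$
On the other hand,
$$
\Pi=\lambda P-(P+Q)^2-2PQ+\big(\lambda-4(P+Q)\big){\rm Re}(we^{i\lambda t})-2\,{\rm Re}(w^2e^{2i\lambda t})\ .
$$
By equivalence of norms, all coefficients of $\Pi$ are at most $K\varrho$ in modulus. Since $|w|^2=PQ$, we get
$$
PQ\le K\varrho\ ,\qquad|\lambda P-(P+Q)^2|\le K\varrho\ ,\qquad|\lambda-4(P+Q)|\,|w|\le K\varrho\ .
$$
For small $\varrho$, the second inequality gives $P\ge1/K$. The first then gives $Q\le K\varrho$, and the second gives $|\lambda-P|\le K\varrho$. So $|\lambda-4(P+Q)|\ge c_0$, and the third inequality gives $|n|\le K|w|\le K\varrho$.\foorp

\medskip
We turn to the theorem. Since $\mu$ is even, we treat the frequencies $\nu>0$ and $-\nu$ together, and rescale to $\nu=1$. Put $p=A\sqrt\lambda\,e^{i\tau}$ (in the new unit of time) and
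$$
\cR'f=f(D)y-f(\lambda)\,p\ .
$$
The analogue of $e_\nu(s,\cdot)$ is $\cR'\Psi_s$ at frequency $1$. At frequency $-1$ it is $\Psi_s(D)\overline y$, because $\Psi(-s\lambda)=0$. It therefore suffices to prove that $\omega\le KE$ for $T$ large and $q$ close to 1, where now
$$
E=[\cR'\Psi_s]_T+[\Psi_s(D)\overline y]_T\ .
$$
We may assume $E<\infty$. By the truncation used at the end of Section~\ref{prf:main}, we may also assume $\omega<\infty$.

\medskip\noindent{\it Step 1: distance to the tangent parameters.}
Let
$$
\Theta f=\cR f-\cR'f=f(\lambda)p-f(\gamma')y\ ,\qquad d=|p-y|+|\lambda-\gamma'|\ .
$$
On $I$, the functions $f$ and $f'$ are bounded by $K\|f\|_\cH$. Also $\Theta\chi=p-y$ and $\Theta(\xi\chi)=\lambda(p-y)+(\lambda-\gamma')y$. So at every point
\begin{equation}
\label{fo:Theta}
|\Theta f|\le K\|f\|_\cH\,d\ ,\qquad d\le K\big(|\Theta\chi|+|\Theta(\xi\chi)|\big)\ .
\end{equation}
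Apply Lemma~\ref{le:dense} to $\chi$ and $\xi\chi$ with a fixed accuracy $\eta_0$, and call the approximants $g_1$ and $g_2$. If $\eta_0$ is small enough, \eqref{fo:Theta} gives $d\le K(|\Theta g_1|+|\Theta g_2|)$. We have $\|\cR g_j\|_v\le K\omega$ by~\eqref{fo:symbol}, and $\|\cR'g_j\|_v\le KE$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}
\label{fo:d}
\|d\|_v\le K(\omega+E)\ .
\end{equation}

Now let $\eta\in(0,1)$. Call a quantity {\it small} if it is at most $B'E+K\eta\,\omega$ for $T$ large enough and $q$ close enough to 1. Here $B'$ and the thresholds on $T$ and $q$ may depend on $\eta$, $\psi$ and $I$, but $K$ does not depend on $\eta$. For $f\in\cF$ and its approximant $g$ at accuracy $\eta$,
$$
\cR'f=\cR'g+\cR(f-g)-\Theta(f-g)\ .
$$
The first term has norm at most $BE$. By~\eqref{fo:absorb}, \eqref{fo:Theta} and~\eqref{fo:d}, it follows that $\sup_{f\in\cF}\|\cR'f\|_v$ is small.

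\medskip\noindent{\it Step 2: the part of $z$ away from frequency zero.}
Since $\chi(\lambda)=1$, we have $\Psi_s(D)z=\cR'\Psi_s-\cR'(\chi\Psi_s)$. By the definition of $\cF$ and~\eqref{fo:geom},
$$
[\Psi_s(D)z]_T\le E+\sqrt3\,\sup_{f\in\cF}\|\cR'f\|_v\ ,
$$
which is small. Since $\Psi_s(\xi)\chi(-\xi)=0$, we have $\Psi_s(D)\overline z=\Psi_s(D)\overline y$. So $[\Psi_s(D)\overline z]_T\le E$.

Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Put $\zeta_\eta(\xi)=\zeta(\xi/\eta)$ and $n=\zeta_\eta(D)z$. Choose $0<\alpha_1<\alpha_2$ such that $\Psi$ has no zero in $[\alpha_1,\alpha_2]$, and let $S=\alpha_2/\eta$. If $q^2\le\alpha_2/\alpha_1$, then $\ln q\sum_{s\le S}|\Psi(s\xi)|^2\ge1/K$ for all $\xi\ge\eta$. Plancherel's formula gives, for $x\in L^2$,
$$
\|x-\zeta_\eta(D)x\|_2^2\le K\ln q\sum_{s\le S}\big(\|\Psi_s(D)x\|_2^2+\|\Psi_s(D)\overline x\|_2^2\big)\ .
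$$
Take $x=vz$, and apply Lemma~\ref{le:window}(2,3), noting that $\kappa(\zeta_\eta)\le K/\eta$. For $T\ge S$ we obtain
$$
\|z-n\|_v\le K\big([\Psi_s(D)z]_T+[\Psi_s(D)\overline z]_T\big)+\frac K{\eta T}\|z\|_v\ .
$$
Taking also $T\ge\eta^{-2}$, we see that $\|z-n\|_v$ is small.

For $|h|\le1$, the multiplier $f=(e^{ih\xi}-1)\zeta_\eta$ satisfies $\|f\|_\infty\le2\eta$ and $\kappa(f)\le K/\eta$. As $\delta_hn=f(D)z$, Lemma~\ref{le:window}(2) shows that $\sup_{|h|\le1}\|\delta_hn\|_v$ is small too.

\medskip\noindent{\it Step 3: the part of $z$ near frequency zero.}
Set
$$
F_h=y(\cdot+h)-e^{ih\lambda}p-n=\cR'\chi_h+(z-n)(\cdot+h)+\delta_hn\ .
$$
By Steps 1 and 2, $\sup_{|h|\le1}\|F_h\|_v$ is small. For each $u$, Lemma~\ref{le:rigid} applied to $\gamma(u+\cdot)$ gives $|n(u)|^2\le K\int_0^1|F_h(u)|^2dh$. Hence $\|n\|_v$ is small. Finally,
$$
\big|\sqrt{\gamma'(\cdot+h)}-|p|\,\big|\le|F_h|+|n|\ .
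$$
Comparing with $h=0$ gives $|\delta_h\gamma'|\le K(|F_h|+|F_0|+|n|)$. Thus $\omega\le B'E+K\eta\,\omega$. Fixing $\eta$ with $K\eta\le1/2$ proves $\omega\le KE$, after enlarging $M$ and reducing $q_0$. Integration over $\nu$ gives the first assertion. The second follows from the upper bound in Theorem~\ref{th:main}, since $\cE=\cE(1,\gamma',\gamma)$.\foorp

\subsection{Proof of Proposition~\ref{pr:const}}
\label{prf:const}
The pointwise leading term below is the familiar one (see e.g.~\cite{LO}). What has to be proved is convergence in energy. We keep the original unit of time, take $v=1$, and put
$$
\cR_\nu f=f(D/\nu)y_\nu-f(\gamma')y_\nu=\int k_f(h)R_{h/\nu}\,dh\ ,
$$
so that $e_\nu(\sigma/\nu,\cdot)=\cR_\nu\Psi_\sigma$. Since $\omega_v(1/\nu)\le\|\gamma''\|_2/\nu$, Lemma~\ref{le:incr} gives, after rescaling, $\nu\|R_{h/\nu}\|_2\le K(1+|h|)^3\|\gamma''\|_2$.

Fix $h$ and let $\nu\to\infty$. Then $\nu\delta_{h/\nu}b\to hb'$ and $\nu^2r_{h/\nu}\to h^2\gamma''/2$ in $L^2$. Also $|\nu r_{h/\nu}|\le|h|^{3/2}\nu^{-1/2}\|\gamma''\|_2$ tends to 0 uniformly. Therefore, in $L^2$,
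$$
\nu e^{-i\nu\gamma}R_{h/\nu}=\nu e^{ih\gamma'}\big(b(\cdot+h/\nu)e^{i\nu r_{h/\nu}}-b\big)\ \longrightarrow\ e^{ih\gamma'}\Big(hb'+\frac i2h^2b\gamma''\Big)\ .
$$
We integrate against $k_f$, using dominated convergence and $b=\sqrt{\gamma'}$. For every $f\in H^4$ this gives
$$
\nu e^{-i\nu\gamma}\cR_\nu f\ \longrightarrow\ -\frac i2\,\gamma''\,(\gamma')^{-3/2}\,\big((\xi\partial_\xi)^2f\big)(\gamma')\qquad\hbox{in }L^2\ .
$$
As in~\eqref{fo:split}, $\cR_\nu\Psi_\sigma=\cR_\nu(\chi\Psi_\sigma)-\Psi_\sigma(D/\nu)\cR_\nu\chi$. The limit above vanishes for $f=\chi$. By Plancherel's formula, the second term is thus $o(1/\nu)$ in $L^2(du\,d\sigma/\sigma)$. By~\eqref{fo:kernel} and~\eqref{fo:cutoff}, the first term satisfies $\nu\|\cR_\nu(\chi\Psi_\sigma)\|_2\le K\min(\sigma,1/\sigma)\|\gamma''\|_2$. Dominated convergence in $\sigma$, followed by the change of variable $\xi=\sigma\gamma'(u)$, completes the proof.\foorp

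\section{Discussion and conclusions}
\label{se:concl}
Under the assumptions of Theorem~\ref{th:main}, the accuracy of the tangent approximation is decided by the mean square variation of $\gamma'$ and $a$ over one period of each component of the signal. A bounded second derivative is one way of making that variation small, and no spectral moment is involved. For real signals and pure time warping, Theorem~\ref{th:opt} shows that a substantially smaller error requires more than a time dependent gain and a translation with dilation factor in $I$.

Several questions remain. The constants in the lower bounds, and the thresholds $M$ and $q_0$, come from a density argument and are not explicit. The lower bounds concern an integral over time, and we make no such claim for a single coefficient. We do not know whether Theorem~\ref{th:opt} holds for one-sided spectra, since our proof uses the frequency $-\nu$ to control the negative frequencies of $y_\nu$. Finally, we have measured the error of the approximate model only. Its effect on the bias of the likelihood based estimators of~\cite{OT,MT} is a separate problem.

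\end{document}
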